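# LATCH: An online control algorithm with optimal mistake bounds for uncertain nonlinear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online robust control of a nonlinear system whose $n$ parameters are unknown and may drift. The learner has a design oracle whose policy violates the control specification at most $M$ times, provided the parameters it is given are accurate to within $\rho$. The initial uncertainty, however, is $r$ times larger than $\rho$. Existing algorithms chase the models consistent with the data, and their mistake bounds grow at least linearly in $r$. We introduce LATCH (LAzy Tracking of Consistent Hypotheses). When the consistent sets are convex, LATCH makes
$$O\Big(M\Big[n\log\Big(1+\frac{r^2}{n}\Big)+\min\{r,\sqrt n\}\,\frac P\rho+\frac J\rho\Big]\Big)$$
mistakes if the parameters stray by a total of $J$ from a path of length $P$. A matching lower bound for all controllers shows that this is the minimax rate. Under a one-step condition on the oracle, LATCH also lowers the bound on the peak state from exponential in $r$ to $\exp(O(n\log^2 2r))$, and this exponent is optimal for large $r$.

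## 1 Introduction

At each round $t=1,2,\dots$, a learner observes a state $x_t\in\mathcal X$ and applies an input $u_t\in\mathcal U$. An adversary then chooses the next state subject to
$$x_{t+1}\in\mathcal F_t(x_t,u_t;\theta_t^\star).$$
The set-valued maps $\mathcal F_t$ are known and describe both the nonlinear dynamics and the disturbances. The parameters $\theta_t^\star$ are unknown and lie in a convex set $\mathcal K\subset\mathbb R^n$ of radius $R$. Functions $G_t$ with values in $\{0,1\}$ flag violations of the control specification, and the learner wants to keep
$$\mathrm{Mistakes}_T=\sum_{t=1}^T G_t(x_t,u_t)$$
small.

Robust control addresses this problem when the uncertainty is small. Following Ho et al. (2021), we treat it as an oracle that turns a guess $\theta$ into a policy making at most $M$ mistakes whenever the guess is within $\rho$ of the truth. The difficulty is that $r=R/\rho$ may be large. The learner must improve its guess along a single trajectory, where each transition reveals a consistent set
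$$C_t=\{\theta\in\mathcal K: x_{t+1}\in\mathcal F_t(x_t,u_t;\theta)\}\ni\theta_t^\star .$$

Parameters also change in operation, both persistently and through short-lived fluctuations. For any reference sequence $y_1,\dots,y_T\in\mathcal K$, we define the *drift* and the *jitter*
$$P=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|,\qquad J=\sum_{t=1}^{T}\|\theta_t^\star-y_t\|. \tag{1}$$
We determine how many mistakes are unavoidable, as a function of $M,n,r,P/\rho$ and $J/\rho$.

### 1.1 Related Work

**Static parameters.** Ho et al. (2021) select a consistent parameter at every round with an algorithm for chasing nested convex bodies. If the chaser travels a distance $O(\gamma R)$, they obtain $O(M(1+\gamma r))$ mistakes. Under a one-step condition on the oracle, they also bound the state by a multiple of $\exp(O(\gamma r))$. The Steiner point gives $\gamma=O(n)$ and greedy projection gives $\gamma=n^{O(n)}$. The chaser of Bubeck et al. (2020) would give $\gamma=O(\sqrt{n\log n})$.

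This approach has been applied to voltage control (Yeh et al., 2023) and networked systems (Yu, Ho and Wierman, 2023). Ho (2026) shows that it attains the exact minimax peak for a scalar linear plant. To our knowledge, the optimal number of mistakes has remained undetermined even for static parameters.

**Drifting parameters.** Yu, Gupta and Wierman (2023) handle time-varying linear systems by chasing bodies that are not nested. The known competitive ratios are $O(n)$ (Argue et al., 2020; Sellke, 2020) and $O(\sqrt{n\log T})$ over $T$ requests (Sellke, 2020). One could instead use the Perceptron (Novikoff, 1962; Cavallanti et al., 2007) or restart the center-of-gravity method. For $J=0$, these tools lead to the following bounds in our model.

| Method | Order of $\mathrm{Mistakes}_T/M$ |
|---|---|
| Convex body chasing | $\min\{n,\sqrt{n\log T}\}\,(r+P/\rho)$ |
| Perceptron | $r^2+rP/\rho$ |
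| Center of gravity with restarts | $n\log(2r)\,(1+P/\rho)$ |
| **LATCH, and lower bound** | $n\log(1+r^2/n)+\min\{r,\sqrt n\}P/\rho$ |

The gap is polynomial even if one takes the best of the first three rows. For $r=n^2$ and $P=n\rho$, they give $n^2\log n$, whereas the optimal order is $n^{3/2}$.

**Techniques.** Correcting an estimate only when an inequality fails by a margin goes back to Yakubovich's method of recursive aim inequalities (Bondarko and Yakubovich, 1992). Ferreira et al. (2026) telescope the squared-distance term in the firm non-expansiveness inequality to bound squared constraint violations in online convex optimization. We use the same term, and Lemma 1 is a counterpart of that inequality for work functions.

Convex work functions are central to Argue et al. (2020) and Sellke (2020). Cutting at the centroid of an enlarged body or of a log-concave density is used in contextual search and recommendation (Gollapudi et al., 2021; Paes Leme et al., 2022). Our potential is a functional version of the Wills functional (Hadwiger, 1975).

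### 1.2 Contributions

- **Static parameters.** LATCH makes $O(Mn\log(1+r^2/n))$ mistakes (Theorem 1). The Steiner point and greedy projection can make $\Omega(Mr)$ mistakes already for $n=1$.
- **Drifting parameters.** Without knowing $P$ or $J$, LATCH pays an additional $O(M\min\{r,\sqrt n\}P/\rho+MJ/\rho)$ (Theorem 2). Obtaining this drift term together with a logarithmic dependence on $r$ is the main technical step.
- **Optimality.** All three terms are necessary for every controller, including randomized controllers that ignore the oracle (Theorem 3).
- **Peak state.** We bound the state by a multiple of $\exp(O(n\log^2 2r))$. For $r\ge256n$, no deterministic controller improves the order of the exponent (Theorem 4).
- **Analysis.** We smooth a work function and cut at the center of its Gibbs measure. Under that measure, the gradient of the smoothed function is sub-Gaussian. Its typical norm, at most of order $\sqrt n$, sets the price of drift.

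**Relevance to learning-based control.** A common design learns nonlinear features offline and adapts a final linear layer online (O'Connell et al., 2022). The resulting models have the form $x_{t+1}=f(x_t,u_t)+\varphi(x_t,u_t)\theta_t^\star+w_t$. If $w_t$ ranges over a closed convex set, then $C_t$ is convex for arbitrary $f$ and $\varphi$. Our bounds require no excitation of the system.

## 2 Preliminaries

Norms on parameters are Euclidean, and logarithms are natural unless a base is shown. We abbreviate
$$A=n\log(1+r^2/n),\qquad B=\min\{r,\sqrt n\}.$$

**Projections.** For a non-empty closed convex set $S$, let $\Pi_S$ be the projection onto $S$ and $d_S$ the distance to $S$. For all $\xi\in\mathbb R^n$ and $y\in S$, we have $\langle \Pi_S(\xi)-\xi,\,y-\Pi_S(\xi)\rangle\ge0$, or equivalently
$$\|\Pi_S(\xi)-y\|^2\le\|\xi-y\|^2-d_S(\xi)^2. \tag{2}$$

**Moreau envelopes.** Let $V:\mathbb R^n\to\mathbb R$ be convex, and let $\Phi(\xi)=\min_y\{V(y)+\frac12\|\xi-y\|^2\}$. The function $\Phi$ is convex, the minimizer $p(\xi)$ is unique, and $v(\xi)=\xi-p(\xi)=\nabla\Phi(\xi)$ is a subgradient of $V$ at $p(\xi)$ (Bauschke and Combettes, 2017). Using $p(\xi)$ as a candidate in the definition of $\Phi(\xi-a)$ gives
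$$\Phi(\xi-a)\le\Phi(\xi)-\langle a,v(\xi)\rangle+\tfrac12\|a\|^2\qquad\text{for all }a\in\mathbb R^n. \tag{3}$$

**Centers.** We call $c$ a *center* of a probability measure if every closed halfspace containing $c$ has mass at least $1/4$. For a log-concave density, every closed halfspace containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007). The mean is therefore a center.

**Assumptions.**

**Assumption 1.** The set $\mathcal K$ is non-empty, closed and convex, and lies in the ball of radius $R\ge\rho$ about the origin.

**Assumption 2.** For all $t,x,u,x'$, the set $\{\theta\in\mathcal K:x'\in\mathcal F_t(x,u;\theta)\}$ is closed and convex.

The oracle assigns a policy $\pi_t(\cdot\,;\theta)$ to each $\theta\in\mathcal K$. We call $(x_t,u_t)_{t=a}^b$ a *nominal run* if, for some $\theta\in\mathcal K$:

- $u_t=\pi_t(x_t;\theta)$ for $a\le t\le b$;
- for $a\le t<b$, there is $\theta_t'\in\mathcal K$ with $\|\theta_t'-\theta\|\le\rho$ and $x_{t+1}\in\mathcal F_t(x_t,u_t;\theta'_t)$.

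**Assumption 3 (static robustness).** Every nominal run in which $\theta'_t$ can be taken constant contains at most $M$ mistakes.

**Assumption 4 (drift robustness).** Every nominal run contains at most $M$ mistakes.

Assumption 3 follows from the uniform robustness required by Ho et al. (2021), who also let the guess vary near a fixed true parameter. Assumption 4 asks the policy to tolerate parameters that vary inside its design radius.

## 3 The LATCH algorithm

LATCH keeps its guess until the data exclude the whole ball of radius $\rho$ around it. It then consults a *tracker*, which maintains a point $c$. The tracker receives a unit vector $g$, forms the *cut*
$$H=\{y:\langle g,y-c\rangle\ge\rho\}, \tag{4}$$
and returns a new point.

> **Algorithm 1: LATCH**
>
> **Require:** $\mathcal K$, $R$, $\rho$, the oracle $\pi$, and a mode (static or drifting).
>
> Obtain $c$ from the tracker. Set $\theta\leftarrow\Pi_{\mathcal K}(c)$ and $D\leftarrow\mathcal K$.
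>
> **For** $t=1,2,\dots$
> 1. Apply $u_t=\pi_t(x_t;\theta)$ and observe $x_{t+1}$.
> 2. Set $D\leftarrow D\cap C_t$ in static mode, or $D\leftarrow C_t$ in drifting mode.
> 3. If $d_D(\theta)>\rho$, *switch*: send $g=(\Pi_D(c)-c)/d_D(c)$ to the tracker, receive a new $c$, and set $\theta\leftarrow\Pi_{\mathcal K}(c)$ and $D\leftarrow\mathcal K$.

At a switch, (2) and $D\subset\mathcal K$ give $d_D(c)\ge d_D(\theta)>\rho$. Every $y\in D$ satisfies $\langle g,y-c\rangle\ge d_D(c)$, so
$$D\subset H. \tag{5}$$

**The tracker for $r\le\sqrt n$.** Start at any $c\in\mathcal K$. After each cut, take the projected Perceptron step
$$c\leftarrow\Pi_{\mathcal K}(\Pi_H(c))=\Pi_{\mathcal K}(c+\rho g).$$

**The tracker for $r>\sqrt n$.** Rescale the parameter space so that $\rho=5$, and hence $R=5r$. Set
$$\lambda=6\sqrt n,\qquad L=\big\lceil14\,n\log(27r/\sqrt n)\big\rceil .$$
The tracker works in blocks of $L$ cuts and erases its memory after each block. Given the cuts $H_1,\dots,H_k$ of the current block, define the work functions
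$$V_0(y)=\lambda\max\{\|y\|-R,0\},\qquad V_k(y)=\min_h\big\{V_{k-1}(h)+2d_{H_k}(h)+\lambda\|y-h\|\big\}. \tag{6}$$
Thus $V_k(y)$ is the cost of the cheapest parameter path ending at $y$, when movement and violations of cuts are both charged. Let
$$\Phi_k(\xi)=\min_y\big\{V_k(y)+\tfrac12\|\xi-y\|^2\big\},\qquad Z_k=\int_{\mathbb R^n} e^{-\Phi_k(\xi)}\,d\xi,$$
and let $\mu_k$ have density $e^{-\Phi_k}/Z_k$. After $k<L$ cuts of a block, the tracker returns a center of $\mu_k$, such as its mean.

By induction, each $V_k$ is convex and $\lambda$-Lipschitz. The Lipschitz property and (6) imply $V_k\ge V_{k-1}$, so $\Phi_k\ge\Phi_{k-1}$. Since $\Phi_0$ grows linearly, $Z_k$ is finite and $\mu_k$ is log-concave.

## 4 Bounding the number of cuts

This section concerns the tracker alone, and the unit vectors it receives may be arbitrary. The proofs are in the Appendix.

Lemmas 1 to 3 treat the case $r>\sqrt n$, in units where $\rho=5$, for $0\le k<L$. Write $p_k(\xi)$ for the minimizer defining $\Phi_k(\xi)$, and $v_k(\xi)=\xi-p_k(\xi)$.

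**Lemma 1.** If $\|v_k(\xi)\|\le\lambda-2$ and $d_{H_{k+1}}(p_k(\xi))\ge2$, then $\Phi_{k+1}(\xi)\ge\Phi_k(\xi)+2$.

**Lemma 2.** For every unit vector $g$,
$$\mu_k\{\langle g,v_k\rangle<-3\}\le e^{-9/2},\qquad\mu_k\{\|v_k\|>4\sqrt n\}\le1/16 .$$

**Lemma 3.** Each cut gives $Z_{k+1}\le e^{-1/7}Z_k$.

The resulting bound holds for both trackers and in any units.

**Lemma 4.** For any $N$ consecutive cuts $H_1,\dots,H_N$ and any $y_1,\dots,y_N\in\mathcal K$,
$$N\le140\Big(A+\frac{3B}\rho\sum_{i=1}^{N-1}\|y_{i+1}-y_i\|+\frac1\rho\sum_{i=1}^Nd_{H_i}(y_i)\Big).$$

## 5 Analysis of LATCH

Assumptions 1 and 2 hold throughout. A *phase* starts at round 1 or just after a switch, and ends with the round of the next switch, if there is one. The guess is constant during a phase.

**Static parameters.** Suppose that $\theta_t^\star=\theta^\star$ for all $t$ and that Assumption 3 holds.

**Theorem 1 (Static parameters).** In static mode, LATCH achieves, for all $T$,
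$$\mathrm{Mistakes}_T\le M\big(1+140\,n\log(1+r^2/n)\big).$$

*Proof.* Let $a,\dots,b$ be the rounds of a phase with guess $\theta$, truncated at $T$. If $b>a$, there was no switch at round $b-1$. Hence some $\theta'\in C_a\cap\dots\cap C_{b-1}$ lies within $\rho$ of $\theta$, and the phase is a nominal run with constant $\theta'$. If $b=a$, this is trivially so. By Assumption 3, the phase contains at most $M$ mistakes.

The set $D$ always contains $\theta^\star$, so by (5) every cut does too. Lemma 4 with $y_i=\theta^\star$ bounds the number of switches by $140A$. There are therefore at most $1+140A$ phases. ∎

Chasing algorithms can do exponentially worse. Let $n=1$, $\mathcal K=[-R,R]$ and $M\ge2$. The state is $(s,z,\tau)$, where $\tau\in\{0,\dots,M-1\}$ is a timer, and a mistake means $\tau>0$. The next $s$ is any point of $[-R,\theta^\star]$, and the next $z$ is the input $u$. The timer is reset to $M-1$ if $|u-z|>2\rho$, and otherwise becomes $\max\{\tau-1,0\}$.

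The oracle $u=\theta$ is robust: while the guesses stay in an interval of radius $\rho$, only the first input can reset the timer. Now take $\theta^\star=R$, and let $s$ climb from $0$ in steps of $5\rho$, once every $M$ rounds. The consistent set is $[s,R]$. At each step, its Steiner point (the midpoint) moves by more than $2\rho$, as does greedy projection started at $0$. Both therefore make at least $(M-1)\lfloor r/5\rfloor$ mistakes.

**Drifting parameters.** Now let $\theta_t^\star\in\mathcal K$ be arbitrary, and suppose that Assumption 4 holds.

**Theorem 2 (Drifting parameters).** In drifting mode, for every $T$ and every reference sequence in (1), LATCH achieves
$$\mathrm{Mistakes}_T\le M+140M\Big(n\log\Big(1+\frac{r^2}n\Big)+3\min\{r,\sqrt n\}\frac P\rho+\frac J\rho\Big).$$

*Proof.* In every round $t$ without a switch, $C_t$ contains a point within $\rho$ of the guess. Each phase, truncated at $T$, is thus a nominal run and contains at most $M$ mistakes.

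Let $t_1<\dots<t_N\le T$ be the switching rounds, with cuts $H_1,\dots,H_N$. By (5), $\theta^\star_{t_i}\in H_i$, so $d_{H_i}(y_{t_i})\le\|y_{t_i}-\theta^\star_{t_i}\|$. These distances sum to at most $J$. The subsequence $(y_{t_i})$ has length at most $P$. Lemma 4 now bounds $N$, and there are at most $N+1$ phases. ∎

**Optimality.** A single system with a scalar state shows that neither theorem can be improved.

**Theorem 3 (Lower bound).** There is a universal $c_0>0$ with the following property. Let $n,M\ge1$ be integers, let $r\ge10$, and let $\mathcal K$ be the ball of radius $R=r\rho$. There exist a system and an oracle satisfying Assumptions 1–4 such that, for all $P,J\ge0$ and every randomized controller, some fixed parameter sequence with drift at most $P$ and jitter at most $J$ forces
$$\mathbb E\,\mathrm{Mistakes}_T\ge c_0M\,(A+BP/\rho+J/\rho)$$
for all sufficiently large $T$.

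*Proof.* Let $k=\min\{n,\lfloor r^2/100\rfloor\}\ge1$. At the *test rounds* $t=M,2M,\dots$, let $a_t$ cycle through the first $k$ basis vectors. At all other rounds, let $a_t=0$.

Take $\mathcal X=\{-M,\dots,M\}$ and $\mathcal U=\mathbb R$, and declare a mistake when $x_t\ne0$. With $\varepsilon_t=\langle a_t,\theta_t^\star\rangle-u_t$, the permitted transitions are
$$x_{t+1}=\begin{cases}M&\text{if }\varepsilon_t\ge2\rho,\\-M&\text{if }\varepsilon_t\le-2\rho,\\x_t-\operatorname{sign}(x_t)&\text{if }|\varepsilon_t|\le2\rho,\end{cases}$$
where $\operatorname{sign}(0)=0$. At a tie both transitions are permitted, and our adversary takes the third. We call the first two transitions *kicks*.

The third transition never produces $\pm M$, so each non-empty consistent set is the intersection of $\mathcal K$ with a closed halfspace or slab. The oracle $\pi_t(x;\theta)=\langle a_t,\theta\rangle$ causes no kick while the guess is within $\rho$ of the truth, even if both vary. It then makes at most $M$ mistakes. Hence all the assumptions hold.

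A kick at a test round causes mistakes in each of the next $M$ rounds, and these windows are disjoint. It suffices to count such kicks.

Consider a coordinate drawn uniformly from a centered grid of $2^{q+1}$ points with spacing $5\rho$, independently of everything else, and tested $q$ times. Condition on all other draws and on the controller's randomness. As long as its tests produce kicks, the history is determined by their signs. There are thus at most $2^{j-1}$ possible inputs at the $j$th test, and each is within $2\rho$ of at most one grid point. So at most $2^q-1$ grid points avoid a kick at some test, and all $q$ tests produce kicks with probability at least $1/2$.

We apply this observation in three ways.

1. *Static parameters.* Draw the first $k$ coordinates once, with $q=\lfloor\log_2(r/(5\sqrt k))\rfloor\ge1$, and set the others to zero. The norm is at most $5\rho\,2^q\sqrt k\le R$, and the expected number of kicks is at least $kq/2$. If $k=n$, then $q=\Omega(\log(1+r^2/n))$. If $k<n$, then $k\ge r^2/200\ge A/200$. In both cases we obtain $\Omega(A)$ kicks.
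2. *Drift.* Use $q=1$, and redraw the $k$ coordinates after each sweep of $k$ tests. A redraw moves the parameter by at most $15\rho\sqrt k$, so $1+\lfloor P/(15\rho\sqrt k)\rfloor$ sweeps fit the budget with $y_t=\theta_t^\star$. The expected number of kicks is at least $\sqrt kP/(30\rho)$, and $\sqrt k\ge B/15$.
3. *Jitter.* Take $y_t=0$. At each of the first $\lfloor J/(7.5\rho)\rfloor$ tests, draw the tested coordinate afresh with $q=1$. Keep the parameter zero otherwise. The expected number of kicks is at least $\frac12\lfloor J/(7.5\rho)\rfloor$.

Since $A\ge\log2$, the largest of the three counts is $\Omega(A+BP/\rho+J/\rho)$. Some realization of the corresponding parameter sequence attains at least the average. ∎

**Peak state.** A mistake bound does not limit how large a violation is. Let $\mathcal X$ be a normed space. In place of Assumptions 3 and 4, we impose the one-step condition of Ho et al. (2021):
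$$\|x'\|\le\alpha\|\theta-\theta'\|\,\|x\|+\beta\quad\text{whenever }\theta,\theta'\in\mathcal K\text{ and }x'\in\mathcal F_t(x,\pi_t(x;\theta);\theta'). \tag{7}$$
We set $\rho=1/(2\alpha)$, so that $r=2\alpha R\ge1$.

**Theorem 4 (Peak state).** Suppose that (7) holds and that $\|\theta_{t+1}^\star-\theta_t^\star\|\le1/(2100\,\alpha B\log 2r)$ for all $t$. In drifting mode, LATCH achieves
$$\|x_t\|\le(2r)^{140A}\big((3/4)^{t-1}\|x_1\|+4\beta\big).$$
Conversely, if $r\ge256n$, there is a system satisfying Assumptions 1–2 and (7) with $\beta=0$ on which every deterministic controller can be forced, with a static parameter, to reach $\|x_t\|\ge\exp(n\log^2(r)/12)\,\|x_1\|$.

*Proof.* Let $\theta$ be the guess at round $t$, and apply (7) with $\theta'=\Pi_{C_t}(\theta)$. This gives $\|x_{t+1}\|\le m_t\|x_t\|+\beta$, where $m_t=r$ at a switch and $m_t=1/2$ otherwise.

By Lemma 4 applied to the true parameters, an interval $I$ of rounds contains
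$$N_I\le140A+\frac{0.4\,|I|}{\log 2r}$$
switches. Since $e^{0.4}<3/2$,
$$\prod_{t\in I}m_t=2^{-|I|}(2r)^{N_I}\le(2r)^{140A}(3/4)^{|I|}.$$
Unrolling the recursion proves the upper bound.

For the converse, let $\mathcal K$ be the ball of radius $R$, let $i(t)$ cycle through the coordinates, and consider the scalar system
$$\mathcal F_t(x,u;\theta)=\{\alpha s|x|\,(\theta_{i(t)}-u):0\le s\le1\}.$$
Each non-empty consistent set is $\mathcal K$ or its intersection with a closed halfspace. The oracle $u=\theta_{i(t)}$ satisfies (7).

The adversary keeps an interval for each coordinate, initially $[-R/\sqrt n,R/\sqrt n]$. Suppose the interval of coordinate $i(t)$ has length $\ell$. One of its two outer quarters lies at distance at least $\ell/4$ from $u_t$. The adversary keeps that quarter and outputs $x_{t+1}=\pm\alpha|x_t|\ell/4$, with the sign given by the side of $u_t$ on which the quarter lies. Any point in the final product of intervals is consistent with all these transitions.

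After $q=\lfloor\log_4(r/\sqrt n)\rfloor$ sweeps, the state has grown by the factor
$$\prod_{j=1}^q\big(4^{-j}r/\sqrt n\big)^n\ge4^{nq(q-1)/2}.$$
If $r\ge256n$, then $q-1\ge\frac12\log_4r$. The factor is therefore at least $\exp(n\log^2(r)/(8\log4))$, and $8\log4<12$. ∎

## 6 Extensions

**Computing centers.** The tracker stores at most $L$ halfspaces, and evaluating $\Phi_k$ is a second-order cone program with $O(Ln)$ variables. Log-concave sampling (Lovász and Vempala, 2006) therefore gives approximate samples from $\mu_k$ in polynomial time.

As in Bertsimas and Vempala (2004), a sample mean can replace the exact mean. A univariate log-concave density with unit variance is bounded by $1$ (Lovász and Vempala, 2007). Hence any point within Mahalanobis distance $1/10$ of the mean is a center, because $1/e-1/10>1/4$. By Markov's inequality, the average of $\lceil100n/\delta\rceil$ independent samples is such a point with probability at least $1-\delta$. Our upper bounds hold on the event that all computed points are centers.

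**Unknown design radius.** Suppose that $M$ is known and mistakes are observed, but $\rho$ is unknown. Run LATCH with a trial radius, initially $R$. Whenever a phase reaches $M+1$ mistakes, halve the radius and restart.

No restart occurs once the trial radius is at most $\rho$. The radius thus stays above $\rho/2$, and there are $O(\log2r)$ runs. Lemma 4 applies to each run, and the runs occupy disjoint intervals. Theorems 1 and 2 therefore persist up to constants, with $A\log2r$ in place of $A$.

**Drifting linear classifiers.** Take $\mathcal K$ to be the unit ball and $\rho\le1$. Given a unit-norm example $z_t$ with label $\ell_t\in\{\pm1\}$, predict the sign of $\langle c,z_t\rangle$, and send $g=\ell_tz_t$ to the tracker after each error. Then $\langle g,c\rangle\le0$, so $d_H(y)\le\max\{\rho-\ell_t\langle y,z_t\rangle,0\}$. Against any comparators $y_t\in\mathcal K$ with path length $P$, Lemma 4 bounds the number of errors by
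$$O\Big(n\log\Big(1+\frac1{n\rho^2}\Big)+\min\Big\{\frac1\rho,\sqrt n\Big\}\frac P\rho+\sum_t\max\Big\{1-\frac{\ell_t\langle y_t,z_t\rangle}\rho,\,0\Big\}\Big).$$

## 7 Conclusions

We determined, up to universal constants, the minimax number of mistakes in online robust control with convex consistent sets. Large initial uncertainty costs only logarithmically in $r$. Moving the parameters by one design radius costs on the order of $M\min\{r,\sqrt n\}$ mistakes, and the cost of jitter does not depend on the dimension.

Unlike chasing algorithms, LATCH needs to know either $\rho$ or $M$. Our bound on the peak state is shown to be optimal only for large $r$ and deterministic controllers. Consistent sets that are not convex lie outside the analysis.

## References

- Argue, C. J., Gupta, A., Guruganesh, G., and Tang, Z. (2020). Chasing convex bodies with linear competitive ratio. *SODA*.
- Bauschke, H. H., and Combettes, P. L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
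- Bertsimas, D., and Vempala, S. (2004). Solving convex programs by random walks. *Journal of the ACM*.
- Bondarko, V. A., and Yakubovich, V. A. (1992). The method of recursive aim inequalities in adaptive control theory. *International Journal of Adaptive Control and Signal Processing*.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- Cavallanti, G., Cesa-Bianchi, N., and Gentile, C. (2007). Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*.
- Ferreira, R. N., Xavier, J., and Soares, C. (2026). CLASP: An online learning algorithm for convex losses and squared penalties. arXiv:2601.16072.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*.
- Hadwiger, H. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik*.
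- Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.
- Ho, D., Le, H. M., Doyle, J. C., and Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. *AISTATS*. arXiv:2103.11055.
- Lovász, L., and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
- Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- O'Connell, M., et al. (2022). Neural-Fly enables rapid learning for agile flight in strong winds. *Science Robotics*.
- Paes Leme, R., Podimata, C., and Schneider, J. (2022). Corruption-robust contextual search through density updates. *COLT*.
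- Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.
- Yeh, C., Yu, J., Shi, Y., and Wierman, A. (2023). Online learning for robust voltage control under uncertain grid topology. arXiv:2306.16674.
- Yu, J., Gupta, V., and Wierman, A. (2023). Online stabilization of unknown linear time-varying systems. arXiv:2304.02878.
- Yu, J., Ho, D., and Wierman, A. (2023). Online adversarial stabilization of unknown networked systems. *POMACS*. arXiv:2203.02630.

## A Appendix

### A.1 Proof of Lemma 1

Write $p=p_k(\xi)$, $v=v_k(\xi)$ and $H=H_{k+1}$, and let $g$ and $c$ define $H$ as in (4). Then $d_H(h)=\max\{\rho-\langle g,h-c\rangle,0\}$. Since $d_H(p)\ge2$, we have $d_H(h)\ge2-\langle g,h-p\rangle$ for every $h$.

Set $w=v-2g$, so that $\|w\|\le\lambda$. For all $h$ and $y$,
$$\begin{aligned}V_k(h)&\ge V_k(p)+\langle v,h-p\rangle,\\2d_H(h)&\ge4-2\langle g,h-p\rangle,\\\lambda\|y-h\|&\ge\langle w,y-h\rangle,\\\tfrac12\|\xi-y\|^2&\ge\langle w,\xi-y\rangle-\tfrac12\|w\|^2 .\end{aligned}$$
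The first line holds because $v$ is a subgradient of $V_k$ at $p$. The third is the Cauchy–Schwarz inequality, and the fourth follows by completing the square.

Add the four lines. The inner products sum to $\langle w,\xi-p\rangle=\langle w,v\rangle$, and the minimum of the left-hand side over $h$ and $y$ is $\Phi_{k+1}(\xi)$. Therefore
$$\Phi_{k+1}(\xi)\ge V_k(p)+4+\tfrac12\|v\|^2-\tfrac12\|v-w\|^2=\Phi_k(\xi)+2 .\qquad∎$$

### A.2 Proof of Lemma 2

By translation invariance of Lebesgue measure and (3),
$$Z_k=\int e^{-\Phi_k(\xi-a)}d\xi\ge e^{-\|a\|^2/2}\int e^{\langle a,v_k(\xi)\rangle}e^{-\Phi_k(\xi)}d\xi .$$
Thus $\mathbb E_{\mu_k}e^{\langle a,v_k\rangle}\le e^{\|a\|^2/2}$ for every $a$. Markov's inequality with $a=-3g$ gives the first claim.

Averaging the bounds for $a=\pm sg$ gives
$$1+\tfrac{s^2}2\,\mathbb E\langle g,v_k\rangle^2\le\mathbb E\cosh(s\langle g,v_k\rangle)\le e^{s^2/2}.$$
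Letting $s\to0$ yields $\mathbb E\langle g,v_k\rangle^2\le1$. Summing over an orthonormal basis gives $\mathbb E\|v_k\|^2\le n$, and Markov's inequality proves the second claim. ∎

### A.3 Proof of Lemma 3

We have $H_{k+1}=\{y:\langle g,y-c\rangle\ge5\}$, where $c$ is a center of $\mu_k$. Consider
$$S=\{\xi:\ \langle g,\xi-c\rangle\le0,\ \ \langle g,v_k(\xi)\rangle\ge-3,\ \ \|v_k(\xi)\|\le4\sqrt n\}.$$
By Lemma 2, $\mu_k(S)\ge\frac14-e^{-9/2}-\frac1{16}>\frac16$.

For $\xi\in S$,
$$\langle g,p_k(\xi)-c\rangle=\langle g,\xi-c\rangle-\langle g,v_k(\xi)\rangle\le3,$$
so $d_{H_{k+1}}(p_k(\xi))\ge2$. Also $4\sqrt n\le\lambda-2$. Lemma 1 therefore gives $\Phi_{k+1}\ge\Phi_k+2$ on $S$. Since $\Phi_{k+1}\ge\Phi_k$ everywhere,
$$Z_{k+1}/Z_k\le1-\tfrac16(1-e^{-2})\le1-\tfrac17\le e^{-1/7}.\qquad∎$$

### A.4 Proof of Lemma 4

Write $P'=\sum_i\|y_{i+1}-y_i\|$ and $J'=\sum_id_{H_i}(y_i)$.

**The case $r\le\sqrt n$.** Let $c_i$ and $g_i$ define $H_i$. By (2) and the inequality $\langle g_i,y_i-c_i\rangle\ge\rho-d_{H_i}(y_i)$,
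$$\|c_{i+1}-y_i\|^2\le\|c_i+\rho g_i-y_i\|^2\le\|c_i-y_i\|^2-\rho^2+2\rho\,d_{H_i}(y_i).$$
The points $c_i$ and $y_i$ all lie in $\mathcal K$, so
$$\|c_{i+1}-y_{i+1}\|^2\le\|c_{i+1}-y_i\|^2+4R\|y_{i+1}-y_i\|.$$
Telescoping gives $N\le4r^2+4rP'/\rho+2J'/\rho$. Here $B=r$, and $r^2\le A/\log2$ because $r^2/n\le1$. The claim follows.

**The case $r>\sqrt n$.** We use units in which $\rho=5$. Consider first one complete block, with its cuts and reference points renumbered $1,\dots,L$. Let $P_b$ and $J_b$ be the corresponding sums within the block.

We have $V_0(y_1)=0$, and (6) gives $V_i(y_i)\le V_{i-1}(y_i)+2d_{H_i}(y_i)$. Together with the Lipschitz property, this yields $V_L(y_L)\le\lambda P_b+2J_b$. Hence $\Phi_L\le\lambda P_b+2J_b+n/2$ on the ball of radius $\sqrt n$ about $y_L$. With $\omega_n$ denoting the volume of the unit ball,
$$Z_L\ge\omega_n\,n^{n/2}\exp(-\lambda P_b-2J_b-n/2). \tag{8}$$

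To bound $Z_0$, let $a=n/(R+\sqrt n)$, so that $a\le\sqrt n\le\lambda$ and $aR+a^2/2\le n$. For all $y$,
$$V_0(y)+\tfrac12\|\xi-y\|^2\ge a(\|y\|-R)+a\|\xi-y\|-\tfrac{a^2}2\ge a\|\xi\|-n .$$
Consequently,
$$Z_0\le e^n\int e^{-a\|\xi\|}d\xi=e^n\,n!\,\omega_na^{-n}\le e^n\omega_n(R+\sqrt n)^n. \tag{9}$$

Let $s=r/\sqrt n>1$. Lemma 3, (8) and (9) give
$$\frac L7\le\log\frac{Z_0}{Z_L}\le\frac{3n}2+n\log(1+5s)+\lambda P_b+2J_b\le n\log(27s)+30\sqrt n\,\frac{P_b}\rho+10\,\frac{J_b}\rho,$$
where we used $6e^{3/2}<27$. Since $n\log(27s)\le L/14$, every complete block satisfies
$$L\le420\sqrt n\,P_b/\rho+140\,J_b/\rho. \tag{10}$$

Any $N$ consecutive cuts consist of complete blocks and at most two incomplete pieces. The incomplete pieces contain at most
$$2(L-1)\le28\,n\log(27s)\le140\,n\log(1+s^2)=140A$$
cuts, because $(1+s^2)^5\ge(2s)^5\ge27s$. Summing (10) over the complete blocks yields
$$N\le140A+420\sqrt n\,P'/\rho+140J'/\rho,$$
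which is the claim, since $B=\sqrt n$. ∎
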